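# Backward Greedy and Sparse Flow Algorithms for Slot Exchange in Ground Delay Programs

Claude

*Autonomous unpublished manuscript*

**Abstract:** When arrival slots are exchanged in a Ground Delay Program, no flight should end up later than the slot it already holds. Vossen and Ball proposed a greedy procedure for the exchange under this guarantee. We show that their procedure is not always optimal, and that the guarantee separates their lexicographic and convex objectives. We then treat both objectives for arbitrary feasible arrival windows. For $n$ flights and $m$ slots, a backward greedy procedure lexicographically minimizes the deviations from goal slots in $O(m+n\log n)$ time. For the cost objective, we allow $K$ cost curves with values in $[0,c_{\max}]$, each defined on an interval of slots. We assume that any two curves cross a bounded number of times under every vertical shift, and that the crossings can be found in polylogarithmic time. A deterministic algorithm then comes within $\eta$ of the minimum cost in $(K+m)^{1+o(1)}\log(2c_{\max}/\eta)$ operations, and finds an exact optimum when the costs are integers. The assumption holds for the OPTIFLOW model with arbitrary flight weights and for piecewise polynomial costs of fixed degree.

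**Keywords:** air traffic flow management; ground delay programs; equity; assignment problem; minimum-cost flow

## 1. INTRODUCTION

A *Ground Delay Program* (GDP) rations the arrival capacity of a congested airport by holding flights at their origins. Under Collaborative Decision Making, the available slots are first divided among the airlines. Cancelations and delays then leave some slots open, and an inter-airline exchange called *Compression* refills them. Airlines take part on the understanding that the exchange will not push any of their flights back. We call this the *slot guarantee*.

Vossen and Ball [23] recast the exchange as an optimization problem. Each flight receives a goal slot owned by its airline, and the deviations from these goals are minimized in the lexicographic minimax sense. Without the slot guarantee, they showed that one greedy pass optimizes both this criterion and a convex cost function in an assignment model called OPTIFLOW. Their last theorem (Theorem 3.5) asserts that an adjusted greedy pass still minimizes the convex cost when the guarantee is imposed. Other work on GDPs has addressed property rights and incentives [17, 18] and equity across several programs [3].

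Both criteria can be handled by general methods, at a price. The lexicographic bottleneck assignment problem of order $n$ can be solved in $O(n^4)$ time [6, 21], and faster under conditions on ties [13]. The cost problem is an assignment problem, which is also the standard approach to unit-time scheduling with general costs [9]. It takes $O(n^3)$ time with the Hungarian method, or $n^{2+o(1)}$ time for polynomially bounded integer costs with recent flow algorithms [4, 8]. Faster methods exploit special structure. Examples are Monge costs [5], nearly Monge costs with restricted patterns of forbidden pairs [24], weights that do not depend on the slot [15], linear costs with a common deadline and no release dates [10], and geometric costs, for which dynamic data structures lead to bounds near $n^{3/2}$ [19]. We know of no published almost-linear bound for OPTIFLOW with arrival windows and flight weights.

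The purpose of this paper is to correct and extend the result of [23]. We first show that Theorem 3.5 of [23] is false as stated, and that under the slot guarantee the two criteria may have no common optimum. We then give a separate algorithm for each. Both allow any arrival windows that admit an allocation.

- The goal deviations of $n$ flights among $m$ slots can be lexicographically minimized in $O(m+n\log n)$ time (Theorem 3.2). The procedure works backward from the last slot. It is a form of the least-cost-last rule of Lawler [14] and of Baker et al. [2], which was designed to minimize only the largest cost.
- Total cost can be minimized in almost-linear time whenever any two cost curves cross a bounded number of times under vertical shifts and the crossings can be located quickly (Theorem 4.5). The result is exact for integer costs. Otherwise it is accurate to any additive $\eta$, with logarithmic dependence on the cost range divided by $\eta$. Neither convexity nor the Monge property is needed. In particular, the theorem covers OPTIFLOW with arbitrary flight weights.

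The second result combines several known tools: cost scaling [11], repeated improvement of approximate dual solutions as in transshipment [25], flows on compressed bipartite graphs [7], the merging of lower envelopes [1, 20], and persistent trees [16]. The step that connects them is a decomposition of each reduced cost into nonnegative differences of lower envelopes. These differences can be rounded separately and shared among flights.

Section 2 describes the model and the counterexample. Section 3 treats the lexicographic criterion, and Section 4 the cost criterion.

## 2. SLOT EXCHANGE PROCEDURES

We use the following notation:

- $F=\{f_1,\ldots,f_n\}$, the flights that have not been canceled;
- $S=\{s_1,\ldots,s_m\}$, the slots, with times $t_1\le\cdots\le t_m$ and $m\ge 2$;
- $erta_i$ and $l_i$, the earliest and latest arrival times of $f_i$; the slots with $erta_i\le t_j\le l_i$ form its *window*;
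- $g_i$, the time of the goal slot of $f_i$.

An *allocation* $x$ gives each flight $f_i$ a slot $s_{x(i)}$ in its window, with no slot used twice. We assume throughout that an allocation exists. The slot guarantee is the case in which $l_i$ is the time of the slot that $f_i$ currently holds. In the default rule of [23], an airline with $k$ flights uses its $k$ earliest slots as goals, matched to its flights in order of earliest arrival time. Our algorithms accept arbitrary goals.

### 2.1. Two Criteria

The *goal deviation* of $f_i$ is $t_{x(i)}-g_i$. The lexicographic criterion sorts these deviations from largest to smallest and asks for the lexicographically least vector. The OPTIFLOW criterion minimizes

$$\sum_{i=1}^n w_i\,(t_{x(i)}-g_i-k_{\min})^{1+\epsilon}. \tag{1}$$

Here $w_i>0$ and $\epsilon>0$, and the constant $k_{\min}$ is at most every deviation that the windows permit. The exchange model of [23] has $w_i=1$. The original OPTIFLOW model has general weights, takes $g_i$ to be the scheduled arrival time, and sets $k_{\min}=0$.

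### 2.2. The Adjusted Greedy Procedure

The adjusted greedy procedure of [23] visits the slots in chronological order. If an unassigned flight has reached its latest time, that flight receives the slot. Otherwise the slot goes to the flight with the earliest goal among those able to use it.

Consider the instance in Fig. 1, which has a parameter $\kappa\ge0$. Airline $D$ has $\kappa$ flights that cannot move and have deviation zero. No airline can use one of its own open slots. The default goals of $C1$, $A1$, and $B1$ are $1$, $\kappa+2$, and $\kappa+3$.

| Slot time | $1$ | $2,\ldots,\kappa+1$ | $\kappa+2$ | $\kappa+3$ | $\kappa+4$ | $\kappa+5$ | $\kappa+6$ | $\kappa+7$ |
|---|---|---|---|---|---|---|---|---|
| Owner | $C$ | $D$ | $A$ | $B$ | $C$ | $B$ | $A$ | $C$ |
| Current flight | open | flights of $D$ | open | open | open | $B1$ | $A1$ | $C1$ |
| Its $erta$ | | own slot time | | | | $\kappa+4$ | $\kappa+4$ | $\kappa+5$ |
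| Allocation $X$ | | flights of $D$ | | | $A1$ | $B1$ | $C1$ | |
| Allocation $Y$ | | flights of $D$ | | | $B1$ | $C1$ | $A1$ | |

**Figure 1.** An exchange under the slot guarantee.

At time $\kappa+4$ no flight is due, so the procedure selects $A1$. Flight $B1$ is due next, and $C1$ has to wait. The outcome is $X$, in which the three movable flights have deviations $(\kappa+5,2,2)$. In $Y$ they have deviations $(\kappa+4,4,1)$.

**THEOREM 2.1:** Consider Fig. 1 with $w_i=1$ and any admissible $k_{\min}$.

(a) If $\kappa=3$, the adjusted greedy procedure is not lexicographically optimal, and it does not minimize (1) for any $\epsilon>0$.

(b) If $\kappa=0$ and $0<\epsilon<1$, no allocation is optimal for both criteria.

**PROOF:** Let $W(k)=(k-k_{\min})^{1+\epsilon}$, and let

$$\varphi(k)=W(k+1)-W(k)=(1+\epsilon)\int_0^1(k-k_{\min}+z)^\epsilon\,dz.$$

The cost of $X$ minus the cost of $Y$ is

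$$\varphi(\kappa+4)+\varphi(1)-\varphi(2)-\varphi(3). \tag{2}$$

For (a), the largest deviation is 8 in $X$ and 7 in $Y$. The flights of $D$ force $k_{\min}\le0$, so $v=z-k_{\min}\ge0$. Put $\alpha=(1+v)^\epsilon$, $\beta=(2+v)^\epsilon$, and $\gamma=(3+v)^\epsilon$. Since $(7+v)(1+v)>(2+v)(3+v)$, we have

$$(7+v)^\epsilon+\alpha-\beta-\gamma>\frac{\beta\gamma}{\alpha}+\alpha-\beta-\gamma=\frac{(\beta-\alpha)(\gamma-\alpha)}{\alpha}>0.$$

Integrating over $z$ shows that (2) is positive.

For (b), a largest deviation below 5 requires $C1$ to land at time 5. The windows then force $B1$ to time 4 and $A1$ to time 6. Hence $Y$ is the only lexicographic optimum. But $\varphi$ is strictly concave, so (2) is negative and $Y$ does not minimize (1). □

The example also locates the gap in the proof of Theorem 3.5 of [23]. Applied to $Y$, that proof interchanges $A1$ and $C1$ and claims that the cost does not rise. The claim requires $A1$ to have the earlier goal, but the greedy choice compared $A1$ only with flights available at time $\kappa+4$. The results of [23] that do not impose the guarantee are unaffected by the example.

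## 3. LEXICOGRAPHIC MODELS FOR SLOT EXCHANGE

The adjusted greedy procedure commits an early slot before it knows which flights will later be forced ahead of others. In this section we show that the difficulty disappears when the slots are filled in reverse order.

We allow each flight a strictly increasing *performance function* $d_i(t)$, and lexicographically minimize the values $d_i(t_{x(i)})$ sorted from largest to smallest. We impose one condition on ties:

$$\text{if } d_i(t_j)=d_k(t_j)\text{ for some slot } s_j,\text{ then } d_i \text{ and } d_k \text{ are the same function.} \tag{3}$$

The goal deviations $d_i(t)=t-g_i$ always satisfy (3). Weighted deviations $w_i(t-g_i)$ satisfy it unless two distinct lines meet exactly at a slot time.

### 3.1. Selection of Slots

Scan the slots in order, and retain $s_j$ if the number of flights with $erta_i\le t_j$ exceeds the number of slots already retained. Let $S^*$ be the set of retained slots. The following observation is a version of Theorem 3.1 of [23] that allows latest arrival times.

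**LEMMA 3.1:** Consider an objective that does not get worse when a flight is moved to a slot with the same or an earlier time. Some optimal allocation uses exactly the slots in $S^*$. In particular, $|S^*|=n$, and every allocation that uses $S^*$ minimizes total delay.

**PROOF:** Take an optimal allocation $x$ with $\sum_i x(i)$ as small as possible. Suppose that the slots it uses before $s_j$ are the retained ones. Their occupants all have $erta_i\le t_j$. If no other flight has this property, then $s_j$ is neither used nor retained. If another flight has it, then $s_j$ is retained. In that case $s_j$ is also used, since otherwise the flight could move forward to $s_j$ and reduce $\sum_i x(i)$. The first claim follows by induction. Total delay is an objective of the stated kind, and it depends only on the set of slots used. □

### 3.2. A Backward Greedy Procedure

We now discard the slots outside $S^*$ and renumber the others $s_1,\ldots,s_n$. The window of $f_i$ becomes an interval $\{a_i,\ldots,b_i\}$ of indices. Two slots with the same time belong to the same windows.

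The procedure is shown in Fig. 2. Step 1 finds the shortest final stretch of remaining slots that must be filled by the flights that cannot land before it. The index $q$ exists because $q=1$ always qualifies. Step 2 gives the last slot to the flight in this group that it harms least.

---

BACKWARD GREEDY ALGORITHM:

Let $U:=F$. For $j=n,n-1,\ldots,1$, execute the following steps.

**Step 1.** Find the largest $q\le j$ such that exactly $j-q+1$ flights in $U$ have $a_i\ge q$.

**Step 2.** Call $f_i\in U$ a *candidate* if $a_i\ge q$ and $b_i\ge j$. Select a candidate with the smallest $d_i(t_j)$, breaking ties in favor of the largest $a_i$.

**Step 3.** Assign the selected flight to $s_j$ and remove it from $U$.

---

**Figure 2.** The backward greedy procedure.

**THEOREM 3.2:** For arbitrary feasible windows and strictly increasing performance functions satisfying (3), the backward greedy procedure returns a lexicographically optimal allocation. This allocation also minimizes total delay. The running time is $O(m+n^2)$ in general and $O(m+n\log n)$ for goal deviations.

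**PROOF:** We show by downward induction on $j$ that some optimal allocation $y$ on $S^*$ agrees with the procedure on all slots after $s_j$. Lemma 3.1 gives the case $j=n$.

Given such a $y$, the flights in $U$ occupy the slots $1,\ldots,j$. Those with $a_i\ge q$ occupy exactly the slots $q,\ldots,j$. The occupant of $s_j$ is therefore a candidate, so Step 2 selects some flight $f_i$. Let $p_0=y(i)$, and note that $p_0\ge q$. It suffices to find an optimal allocation, unchanged after $s_j$, in which $f_i$ lands at time $t_j$. We can then swap $f_i$ with the occupant of $s_j$ without changing any arrival time.

Suppose that $t_{p_0}<t_j$. We construct a chain $p_0<p_1<\cdots<p_h\le j$. As long as $t_{p_r}<t_j$, we have $q<p_r+1\le j$. At most $j-p_r$ flights of $U$ have windows starting after $p_r$, because $y$ is feasible. Equality is excluded by the choice of $q$. Hence one of the slots $p_r+1,\ldots,j$ is occupied by a flight that can use slot $p_r$. We call this slot $p_{r+1}$. The chain ends when $t_{p_h}=t_j$.

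Let $f_k$ be the occupant of slot $p_h$. We have $a_k\ge q$ because $p_h\ge q$, and $b_k\ge j$ because $t_{p_h}=t_j$. Thus $f_k$ is a candidate, and $d_i(t_j)\le d_k(t_j)$. There are two cases.

- *$d_i(t_j)<d_k(t_j)$.* Move the occupant of $p_r$ to $p_{r-1}$ for $r=1,\ldots,h$, and move $f_i$ to $p_h$. All windows are respected. Write $\mu=d_k(t_j)$. The value of $f_k$ falls from $\mu$ to less than $\mu$, the new value of $f_i$ is less than $\mu$, and no other value rises. So for every $\theta\ge\mu$ the number of values that are at least $\theta$ does not grow, and for $\theta=\mu$ it falls. The new allocation is lexicographically better than $y$, a contradiction.
- *$d_i(t_j)=d_k(t_j)$.* By (3) the two functions coincide, and by the tie-breaking rule $a_k\le a_i\le p_0$. Interchanging $f_i$ and $f_k$ is therefore feasible. It preserves the sorted vector and places $f_i$ at time $t_j$.

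This completes the induction. Total delay is minimized by Lemma 3.1.

Finding $S^*$ and the windows takes $O(m+n\log n)$ time, and each iteration can be executed directly in $O(n)$ time. For goal deviations we use two balanced trees.

The first tree stores $e(q)=|\{f_i\in U:a_i<q\}|-(q-1)$. For $q\le j$ this number is nonnegative, and Step 1 asks for its last zero. Removing $f_i$ subtracts one from $e(q)$ for all $q>a_i$. A tree with range updates and subtree minima supports both operations in $O(\log n)$ time.

The second tree lists the flights in order of $a_i$. A flight becomes active when $j$ reaches $b_i$, and it becomes inactive when it is assigned. Step 2 asks for the lexicographically largest pair $(g_i,a_i)$ among the active flights in a suffix of the list. With subtree maxima, each update and query takes $O(\log n)$ time. □

### 3.3. Implications

In Fig. 1 the retained slots end at time $\kappa+6$. The candidates for the last one are $A1$ and $C1$, and the procedure selects $A1$ because its goal is later. It then returns $Y$.

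The fairness standard of [23] can thus be met exactly under the slot guarantee, by a priority rule that is as fast as sorting. No comparison-based method is asymptotically faster when $m=n$, since with unrestricted windows and distinct times the optimum sorts the goals. The theorem also allows latest times that coincide or that reflect other limits, such as curfews and crew duty times.

## 4. COST MODELS FOR SLOT EXCHANGE

By Theorem 2.1(b), the backward greedy procedure cannot also be relied on to minimize (1). In this section we solve the cost problem by reducing it to a short sequence of sparse flow problems. We return to the full set of $m$ slots.

### 4.1. A Model with Options

Each flight submits one or more *options*. An option $o$ consists of

- the index $i(o)$ of its flight;
- an interval $J_o$ of slot indices;
- a cost curve $c_o:J_o\to[0,c_{\max}]$.

An allocation now selects, for each flight, one option and one slot in the interval of that option. The slots must be distinct. We write $c(x)$ for the total cost of an allocation $x$ and $\mathrm{OPT}$ for the minimum. Let $K$ be the number of options, and let $N=K+m$.

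We say that the instance has *bounded crossings* if there is a constant $\sigma$ such that, for all options $o,o'$ and every real $\theta$, the set

$$\{j\in J_o\cap J_{o'}: c_o(j)-c_{o'}(j)\ge\theta\} \tag{4}$$

is a union of at most $\sigma$ intervals, which can be listed in $\log^{O(1)}N$ time. Arithmetic operations, comparisons, and evaluations of a cost curve count as single steps. Constants in our bounds may depend on $\sigma$.

**LEMMA 4.1:** An instance has bounded crossings in each of the following cases:

(a) all curves have the form $w(t_j-\gamma)^{1+\epsilon}$ with a common $\epsilon>0$, where $w>0$ and $\gamma$ depend on the option and $t_j\ge\gamma$ on its interval;

(b) all curves are given polynomials in $t_j$ of degree at most a fixed $d\ge1$.

Options consisting of a single slot may be added with arbitrary costs.

**PROOF:** It suffices to cut $J_o\cap J_{o'}$ into at most $\sigma$ intervals on which $c_o-c_{o'}$ is monotone. Binary search within each interval then gives (4).

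In case (a), the derivative of the difference has the sign of $w^{1/\epsilon}(t-\gamma)-(w')^{1/\epsilon}(t-\gamma')$. This expression is affine in $t$, so one cut is enough, and binary search finds it. In case (b), the derivative either vanishes identically or has at most $d-1$ real roots. Binary search with a Sturm sequence locates these roots among the slot times. The statement about single slots is immediate. □

Case (a) includes (1), with one option per flight. Case (b) includes piecewise polynomial costs, with one option per piece. Such costs need not be convex or continuous.

### 4.2. Reduced Costs and Lower Envelopes

We introduce an artificial flight $f_0$ that absorbs the $m-n$ unused slots at no cost. Let $u=(u_0,\ldots,u_n)$ be any vector of prices. Define $h_o(j)=c_o(j)-u_{i(o)}$ for $j\in J_o$, and $h_o(j)=\infty$ otherwise. Put

$$E_0(j)=\min\Big\{-u_0,\ \min_o h_o(j)\Big\},\qquad LB(u)=\sum_{i=1}^n u_i+(m-n)u_0+\sum_{j=1}^m E_0(j).$$

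The *reduced costs* $R_o(j)=h_o(j)-E_0(j)$ and $R_0(j)=-u_0-E_0(j)$ are nonnegative. For an allocation $x$, let $R(x)$ be the sum of the reduced costs of its assignments, including $R_0(j)$ for each unused slot. Then

$$c(x)=LB(u)+R(x). \tag{5}$$

In particular, $LB(u)\le\mathrm{OPT}$.

There may be $Km$ reduced costs, so we need a shorter description of them. Place the options at the leaves of a balanced binary tree $T$ of height $H=\lceil\log_2K\rceil$. For a node $v$, let $E_v$ be the pointwise minimum of the functions $h_o$ at the leaves below $v$. Label each slot where $E_v$ is finite with the lowest-numbered option below $v$ that attains the minimum. A *run* of $E_v$ is a maximal interval on which the label is constant or on which $E_v$ is infinite.

We use the following bound on Davenport–Schinzel sequences [22] (see also [20]). Suppose that a sequence over $k$ symbols has no two equal neighbors and no alternating subsequence $a,b,a,b,\ldots$ longer than a fixed constant. Then its length is $O(k\log^*k)$, and hence $O(k\log 2k)$.

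**LEMMA 4.2:** Under bounded crossings, the envelopes $E_v$ have $O(K\log^2N)$ runs in total. The runs can be computed in $N\log^{O(1)}N$ time.

**PROOF:** List the labels of the finite runs of $E_v$ in order. Neighboring labels differ, because each $J_o$ is an interval.

Fix options $o<o'$. Within $J_o\cap J_{o'}$, the label $o$ can occur only where $h_{o'}-h_o\ge0$, and the label $o'$ only where this inequality fails. By (4), an alternation of the two labels within this interval has length at most $2\sigma+1$. On either side of the interval only one of the two functions is finite. The whole alternation therefore has length at most $2\sigma+3$. If the intervals are disjoint, it has length at most 2.

A node with $k$ leaves thus has $O(k\log N)$ finite runs, and at most one more infinite run than finite ones. Summing over the levels of $T$ gives the count. To compute $E_v$, overlay the runs of its two children. On each resulting interval where both are finite, one evaluation of (4) determines the labels. □

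For a node $v$ with parent $v'$, define $G_v=E_v-E_{v'}$. For the root, define $G_v=E_v-E_0$. In both cases we set $G_v(j)=\infty$ wherever $E_v(j)=\infty$. Every $G_v$ is nonnegative. If $P(o)$ denotes the set of nodes on the path from the root of $T$ to $o$, then

$$R_o(j)=\sum_{v\in P(o)}G_v(j). \tag{6}$$

For $j\in J_o$ the sum telescopes, and for $j\notin J_o$ both sides are infinite.

Identity (6) is the basis of the algorithm. Its terms are nonnegative, so rounding each of them by a constant factor changes the sum by at most that factor. Moreover, the term $G_v$ is common to all options below $v$.

### 4.3. A Sparse Network

Fix a number $\Delta>0$, which will be an upper bound on $\mathrm{OPT}-LB(u)$. Set

$$\delta=\frac{\Delta}{2m(H+1)},\qquad M=2^L\delta,$$

where $L$ is the least integer for which $M>\Delta$. Note that $2^L\le4m(H+1)$. For $z\in[0,\infty]$, let $\langle z\rangle$ be the largest of $0,\delta,2\delta,4\delta,\ldots,M$ that does not exceed $z$. Then

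$$\langle z\rangle\le z,\qquad\text{and}\qquad z\le2\langle z\rangle+\delta\ \text{ whenever }\langle z\rangle<M. \tag{7}$$

With square brackets denoting indicators, we also have

$$\langle z\rangle=\delta\,[z\ge\delta]+\sum_{r=1}^{L}2^{r-1}\delta\,[z\ge2^r\delta]. \tag{8}$$

The *rounded costs* are

$$\tilde R_o(j)=\sum_{v\in P(o)}\langle G_v(j)\rangle,\qquad \tilde R_0(j)=\langle R_0(j)\rangle.$$

They never exceed the reduced costs. The next lemma shows that all of them can be represented as path lengths in one small network.

**LEMMA 4.3:** Under bounded crossings, we can construct in $N\log^{O(1)}N$ time an acyclic network with $O(N\log^4N)$ arcs. Its nodes include $f_0,\ldots,f_n$ and $s_1,\ldots,s_m$, and it has the following properties.

(a) For $i\ge1$, the paths from $f_i$ to $s_j$ correspond one-to-one to the options $o$ of $f_i$. The path for $o$ has cost $\tilde R_o(j)$ and $O(\log m)$ arcs.

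(b) The only path from $f_0$ to $s_j$ is a single arc of cost $\tilde R_0(j)$.

(c) Every arc cost is an integer multiple of $\delta$ between $0$ and $(H+1)M$.

**PROOF:** Call a function a *step* if it equals a positive integer multiple of $\delta$ on an interval of slots and vanishes elsewhere. We first write each $\langle G_v\rangle$ as a sum of steps.

For the root of $T$, we use at most one step per slot. For any other node $v$, overlay the runs of $E_v$ with those of its parent. On an interval where $E_v$ is infinite, $\langle G_v\rangle$ is the constant $M$. On any other interval, $G_v=h_o-h_{o'}$ for two fixed options. There each of the $L+1$ indicators in (8) is supported on at most $\sigma$ intervals, which (4) provides. By Lemma 4.2 and the bound $L=O(\log N)$, we obtain $O(N\log^3N)$ steps over all nodes of $T$.

Next, take a balanced binary tree whose leaves are $s_1,\ldots,s_m$ in order. Direct its arcs toward the leaves and give them cost zero. A *version* is a tree of the same shape and with the same leaves, which may share other nodes with other versions. A version represents the function that maps $j$ to the cost of the path from its root to $s_j$.

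Given a version and a step of height $a$ on an interval $J$, we form a new version by path copying:

1. Copy the root, and copy every node whose range of slots meets $J$ without being contained in $J$. There are $O(\log m)$ such nodes, and none is a leaf.
2. Give each copy two outgoing arcs with the same costs as before. Each arc leads to the copy of the corresponding child if there is one, and to the old child otherwise.
3. Add $a$ to each of these new arcs whose head has its range contained in $J$.

The path to $s_j$ contains exactly one increased arc if $j\in J$, and none otherwise. The new version therefore represents the old function plus the step. The old version is unchanged.

Now process $T$ from the root downward. The version of a node $v$ is obtained by adding the steps of $\langle G_v\rangle$ to the version of its parent. For the root of $T$ we start from the zero version. The version of a leaf $o$ then represents $\tilde R_o$. Join $f_{i(o)}$ to the root of this version by an arc of cost zero, and add the arcs in (b).

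Each step creates $O(\log m)$ arcs, which gives the bound on size. All arcs of the versions lead from one depth to the next, so the network is acyclic. Finally, every represented function is at most $(H+1)M$, which gives (c). □

### 4.4. Optimization by Scaling

We use the following result of van den Brand et al. [4, Theorem 1.1]. Consider a network with $e$ arcs, integer demands and capacities bounded by $U$ in absolute value, and integer costs bounded by $W$ in absolute value. An exact minimum-cost flow can be found deterministically in $e^{1+o(1)}\log U\log W$ time. The flow may be taken to be integral, since fractional flows can be rounded in near-linear time without increasing their cost [12].

One flow problem on the network of Lemma 4.3 reduces the bound on the duality gap by a constant factor.

**LEMMA 4.4:** Suppose that the instance has bounded crossings and that $\mathrm{OPT}-LB(u)\le\Delta$. In $N^{1+o(1)}$ time we can find an allocation $x$ and prices $u'$ such that

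$$c(x)\le\mathrm{OPT}+\tfrac32\Delta,\qquad \mathrm{OPT}-LB(u')\le\tfrac34\Delta.$$

**PROOF:** Write $\Gamma=\mathrm{OPT}-LB(u)$. In the network of Lemma 4.3, give each of $f_1,\ldots,f_n$ a supply of one, give $f_0$ a supply of $m-n$, and give each slot a demand of one. Set all capacities to $m+1$. No arc can be saturated, since the network is acyclic and the total supply is $m$. After division by $\delta$, the costs are integers bounded by a polynomial in $N$. We can therefore find an optimal integral flow in $N^{1+o(1)}$ time. Let $V$ be its cost in the original units.

*The allocation.* An optimal allocation defines a flow whose cost is at most its reduced cost. By (5),

$$V\le\Gamma\le\Delta<M.$$

Decompose the optimal flow into $m$ unit paths. No rounded term on these paths equals $M$. In particular, a path that uses option $o$ ends in $J_o$, so the paths define an allocation $x$. They involve at most $m(H+1)$ rounded terms in total, and (6) and (7) give

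$$\Gamma\le R(x)\le2V+m(H+1)\delta=2V+\tfrac12\Delta. \tag{9}$$

It follows that $c(x)-\mathrm{OPT}=R(x)-\Gamma\le\Gamma+\frac12\Delta\le\frac32\Delta$.

*Node potentials.* We need potentials $\pi$ such that $\pi(a)-\pi(b)$ is at most the cost of each arc $(a,b)$, with equality on arcs that carry flow. The residual network has no negative cycle. Add a source joined to each of its $\nu$ nodes at cost zero. The negatives of the distances from this source are suitable potentials.

These distances can be found with a second flow computation. Send one unit from the source to every node, with all capacities equal to $\nu$. A shortest path tree gives a feasible flow whose cost is the sum of the distances. Hence an optimal flow uses only arcs whose cost equals the difference between the distances of their ends. Every node is reachable from the source along arcs that carry flow, so a search along those arcs recovers the distances.

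*The new prices.* Let $u_i'=u_i+\pi(f_i)$ for $0\le i\le n$. Take an option $o$ of $f_i$ and a slot $j\in J_o$. Summing the potential inequalities along the corresponding path gives

$$\pi(f_i)-\pi(s_j)\le\tilde R_o(j)\le c_o(j)-u_i-E_0(j).$$

Thus $c_o(j)-u_i'\ge E_0(j)-\pi(s_j)$. In the same way, $-u_0'\ge E_0(j)-\pi(s_j)$. The envelope for the new prices therefore satisfies $E_0'(j)\ge E_0(j)-\pi(s_j)$, and

$$LB(u')-LB(u)\ \ge\ \sum_{i=1}^n\pi(f_i)+(m-n)\pi(f_0)-\sum_{j=1}^m\pi(s_j)\ =\ V.$$

The equality holds because all arcs with flow are tight. By (9), $V\ge\Gamma/2-\Delta/4$. Hence

$$\mathrm{OPT}-LB(u')\le\Gamma-V\le\tfrac12\Gamma+\tfrac14\Delta\le\tfrac34\Delta.\qquad\square$$

The complete procedure is shown in Fig. 3.

---

ENVELOPE SCALING ALGORITHM:

**Step 1.** Let $u:=0$ and $\Delta:=n\,c_{\max}$.

**Step 2.** Build the network of Lemma 4.3. Compute $x$ and $u'$ as in Lemma 4.4.

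**Step 3.** If $\frac32\Delta\le\eta$, return $x$. Otherwise let $u:=u'$ and $\Delta:=\frac34\Delta$, and go to Step 2.

---

**Figure 3.** The envelope scaling procedure.

**THEOREM 4.5:** Consider a feasible instance with $m$ slots, $K$ options, costs in $[0,c_{\max}]$, and bounded crossings. For every $0<\eta\le c_{\max}$, the procedure in Fig. 3 deterministically finds an allocation of cost at most $\mathrm{OPT}+\eta$ in

$$(K+m)^{1+o(1)}\log(2c_{\max}/\eta)$$

operations. If all costs are integers and $c_{\max}\ge1$, it finds an optimal allocation in $(K+m)^{1+o(1)}\log(2c_{\max})$ operations.

**PROOF:** For $u=0$ we have $E_0=0$ and $LB(u)=0$. The inequality $\mathrm{OPT}-LB(u)\le\Delta$ therefore holds after Step 1. Lemma 4.4 preserves it and bounds the cost of the returned allocation. There are $O(\log(2nc_{\max}/\eta))$ iterations, each taking $N^{1+o(1)}$ time, and the factor $\log n$ is absorbed in $N^{o(1)}$. For integer costs, take $\eta=1/2$. □

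Together with Lemma 4.1(a), this solves the problem of Theorem 3.5 of [23] and its weighted extension.

**COROLLARY 4.6:** For arbitrary feasible windows, goals, and positive weights, and for any $\epsilon>0$, the objective (1) can be minimized to within $\eta\le c_{\max}$ in $m^{1+o(1)}\log(2c_{\max}/\eta)$ operations. Here $c_{\max}$ is the largest cost coefficient. The minimum is found exactly, with $\eta=1/2$, when the coefficients are integers, as they are for $\epsilon=1$ and integer data.

### 4.5. Implications

Theorem 4.5 allows richer inputs to the exchange at little additional asymptotic cost. We describe three uses, and then the limits of the results.

*Airline Cost Curves*

Delay costs often jump when a connection is missed or a crew reaches its duty limit. By Lemma 4.1(b), airlines may report any piecewise polynomial curves of fixed degree. The running time is then almost linear in the number of pieces plus the number of slots.

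The same observation applies to unit-time jobs on identical machines, with integer release dates, deadlines, due dates, and nonnegative weights. Weighted tardiness requires at most two linear options per job. Lemma 3.1 leaves only $n$ slots, which can be listed after sorting the release dates. A feasible instance can therefore be solved exactly in $n^{1+o(1)}\log(2c_{\max})$ operations.

*Combining Equity and Cost*

The backward greedy procedure gives the least possible value $\Lambda^*$ of the largest goal deviation. For any $\Lambda\ge\Lambda^*$, we may replace $l_i$ by $\min\{l_i,g_i+\Lambda\}$ and apply Theorem 4.5. This minimizes cost subject to both the slot guarantee and a chosen limit on inequity.

*Mediated Bartering*

In the bartering model of [23], an offer names a set of acceptable slots and a slot to be retained if no trade occurs. We can treat the offer as a flight. Each interval of acceptable slots becomes an option, and the retained slot becomes a single-slot option. Theorem 4.5 then solves the mediator's problem for one-for-one trades, provided that the exchange costs have bounded crossings.

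*Limitations*

Each flight in our models consumes a single slot, so coupled resources and two-for-two trades are not covered. Theorem 3.2 requires the tie condition (3) when performance is not measured by goal deviations. The bound in Theorem 4.5 is asymptotic and depends on the magnitude of the costs, and we have not tested either procedure on historical GDP data. Finally, every assignment problem with $K$ permitted pairs is an instance with $K$ single-slot options. Any improvement of the bound in Theorem 4.5 would therefore apply to the general sparse assignment problem as well.
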